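# Discrepancy Based Sequential Partition Has Best Worst-Case Rate Exponent $(2/3+o(1))^d$ on Positive Lipschitz Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ iid observations in $[0,1)^d$, the DSP algorithm of Li, Yang and Wong cuts a cell at its largest marginal gap until the discrepancy of the cell, measured in counts, is at most $\theta N^{1/2}$. We study how far the method can be improved by changing its stopping rule. For $d\ge2$ and a threshold $\theta N^\tau$, the critical exponent is $\rho=(2/3)^{d-1}$. If $0<\tau<\rho$, DSP is consistent for every Lipschitz density bounded away from zero. If $\rho<\tau<1$, it is inconsistent for a positive polynomial density, even on rectangles. In particular, the published algorithm is inconsistent for $d\ge3$, contrary to its stated $O(N^{-1/2})$ guarantee. For the same polynomial, no stopping rule gives $L^1$ error below $N^{-\rho/3}$, up to logarithms. A suitable threshold attains the exponent $\rho e^{-O(\sqrt{d\log d})}$ uniformly over a class of positive Lipschitz densities. The best worst-case exponent of DSP on this class is therefore $(2/3+o(1))^d$, while a regular histogram attains $1/(d+2)$.

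## 1 Introduction

Adaptive partitioning is a standard way to extend the histogram to several dimensions. Searching over all partitions is expensive, so practical methods choose one cut at a time. Our goal is to measure the statistical cost of doing so for the discrepancy based sequential partition (DSP) of Li, Yang and Wong [1].

DSP uses one-dimensional statistics, called gaps, to decide where to cut a cell. It uses the star discrepancy to decide whether to cut. Theorem 4 of [1] states that the resulting estimate $\hat p$ satisfies

$$\Big|\int f\hat p-\frac1N\sum_{l=1}^N f(X_l)\Big|\le\frac{\theta}{\sqrt N}\,\mathcal V(f),\tag{1}$$

where $\mathcal V$ is the Hardy–Krause variation. Corollary 5 of [1] deduces the rate $N^{-1/2}$ for the probabilities of rectangles. We will see that both claims fail for $d\ge2$, and we ask what a better stopping rule could recover.

The answer comes from the following mechanism. A coordinate can have zero population gaps until it is first cut, and nonzero gaps afterwards. Once such a coordinate has been cut, DSP keeps refining it until its gaps sink to the noise level. Starting from $n$ observations, this happens at width $n^{-1/3}$, which leaves $n^{2/3}$ observations per cell. Only then can the next coordinate be discovered. The loss can be repeated $d-1$ times. The harder half of the paper shows that this is essentially the worst that can happen.

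Our contributions are as follows. Throughout, $d\ge2$ and $\rho=(2/3)^{d-1}$.

- We find the critical stopping threshold. With threshold $\theta N^\tau$, DSP is consistent for all Lipschitz densities bounded away from zero if $0<\tau<\rho$. It fails for a positive polynomial if $\rho<\tau<1$.
- For that polynomial, every pruning of the tree has $L^1$ error at least $N^{-\rho/3}$ up to logarithms, even a pruning chosen with knowledge of the density. This is slower than a regular histogram in every dimension $d\ge2$.
- We prove an upper bound for Lipschitz densities bounded away from zero, which shows that the base $2/3$ is exact.
- In even dimensions $d\ge4$ we give a second example, with $2^{1-d/2}$ in place of $\rho$. It has uniform marginals and does not depend on the grid of candidate cuts.

All rates are asymptotic in $N$, with the dimension and the number of candidate cuts fixed.

## 2 Related work

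Earlier work falls into two groups. The first concerns the error of partition based estimators. Lei, Qu, Shao and Xiong [2] prove a version of (1) whose right side is multiplied by the number of cells. That bound need not tend to zero, and it does not decide whether DSP is consistent. Convergence rates are known when the partition is optimized globally, as in the sieve estimator of Liu and Wong [3] and the optimal decision trees of Xu, Ghosh and Tan [4]. These results do not cover greedy cuts.

The second group concerns greedy trees in regression and classification. It is well known that a marginal criterion can overlook an interaction. Biau, Devroye and Lugosi [5] give a distribution on which greedily grown forests are inconsistent. Tan, Klusowski and Balasubramanian [6] prove that greedy trees need exponentially many samples in the dimension for certain functions of binary features. Our examples borrow the idea of hiding structure from the marginals. The new feature is that the losses compound, so that the *exponent* of the rate is exponentially small in $d$.

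Positive results for greedy trees typically assume an additive model [7, 8] or a sufficient decrease of the population impurity [9]. Our upper bound has no such assumption, because it uses sampling noise to find the hidden coordinates. Splits driven by noise were studied by Cattaneo, Klusowski and Tian [10] as a cause of poor pointwise behavior. We know of no earlier sharp consistency threshold for DSP.

## 3 Main construction

### 3.1 Notations and definitions

Let $\Omega=[0,1)^d$. A box is a product of half-open intervals. For a box $B$, write $|B|$ for its volume, $h_j(B)$ for its side lengths and $\ell(B)=\max_j h_j(B)$.

The observations $X_1,\dots,X_N$ have law $P$, density $p$ and empirical measure $P_N$. Put

$$n(B)=NP_N(B),\qquad \nu(B)=N|B|,\qquad p_B=P(B)/|B|.$$

For a partition $\Pi$ into boxes, the histogram $\hat p_\Pi$ equals $n(R)/\nu(R)$ on each cell $R\in\Pi$. Its population version $p_\Pi$ equals $p_R$ on $R$. Besides the $L^1$ distance, we use

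$$D(\hat p,p)=\sup_{B\text{ a box}}\Big|\int_B(\hat p-p)\Big|\le\|\hat p-p\|_1 .$$

Let $\mathcal L(\kappa,K)$ be the set of densities with $\kappa\le p\le1/\kappa$ that are $K$-Lipschitz for the maximum norm. Write $\mathcal L=\mathcal L(1/2,1)$. The positive constants $c,C$ may depend on all fixed parameters, including $d$, but not on $N$. We always take $N$ sufficiently large.

### 3.2 The gap tree and discrepancy control

Fix an integer $m\ge2$. For $1\le j\le d$ and $1\le k<m$, the *candidate cut* $(j,k)$ divides $B$ at the fraction $k/m$ of its $j$th side. Let $B_{jk}$ be the lower part. The empirical and population gaps are

$$Z_{jk}(B)=n(B_{jk})-\tfrac km\,n(B),\qquad z_{jk}(B)=P(B_{jk})-\tfrac km\,P(B).$$

A box or partition is *admissible* if it is obtained from $\Omega$ by finitely many candidate cuts. Counting labelled binary trees shows that there are at most $(4dm)^L$ admissible partitions with $L$ cells.

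**Definition 1.** The *gap tree* is the infinite binary tree with root $\Omega$ in which each node $B$ is divided by the candidate maximizing $|Z_{jk}(B)|$. Ties are broken by a fixed order. A *pruning* is a partition of $\Omega$ into finitely many nodes of this tree.

Let

$$\Delta(B)=\sup_{B'}\Big|n(B')-\frac{|B'|}{|B|}\,n(B)\Big|,$$

where $B'$ ranges over the sub-boxes that share the lower corner of $B$. This is $n(B)$ times the star discrepancy of the observations in $B$, after $B$ is rescaled to the unit cube.

For $\theta>0$ and $0<\tau<1$, the algorithm $\mathrm{DSP}(\tau)$ descends the gap tree and splits a node exactly when

$$\Delta(B)>t:=\theta N^\tau .$$

It returns the histogram of the resulting pruning. It terminates almost surely once $t\ge1$, since $\Delta(B)\le n(B)$ and the observations have distinct coordinates. Algorithm 1 of [1] is $\mathrm{DSP}(1/2)$. Any other stopping rule, including a cap on the number of cells or the rules of [2], also produces a pruning.

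### 3.3 Two polynomial densities

Define

$$H(y)=(1+\sqrt2\,y+\sqrt3\,y^2)\prod_{k=0}^m\Big(y-\frac km\Big),\qquad p^{(1)}(x)=\prod_{j=1}^d\big(1+\eta H'(x_j)\big).$$

For even $d\ge4$, also define the product of Farlie–Gumbel–Morgenstern copulas

$$p^{(2)}(x)=\prod_{i=1}^{d/2}\Big(1+\eta\big(x_{2i-1}-\tfrac12\big)\big(x_{2i}-\tfrac12\big)\Big).$$

In each case we fix $\eta>0$ small enough that the density belongs to $\mathcal L$. The density $p^{(b)}$ is a product over $d/b$ *blocks* of $b$ coordinates. Its exponent is

$$\rho_b=\Big(\frac2{b+2}\Big)^{d/b-1},\qquad\text{so that}\qquad\rho_1=\rho,\quad\rho_2=2^{1-d/2}.$$

## 4 Theoretical results

We begin with two lemmas. The lemmas and theorems of this section are proved in the supplementary material.

**Lemma 2.** If $p\le1/\kappa$, there is an event $\mathcal G$ of probability at least $1-1/N$ on which every box $B\subset\mathbb R^d$ satisfies

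$$|n(B)-NP(B)|\le C\big(\sqrt{\nu(B)\log N}+\log N\big).$$

The next lemma says that few observations remain by the time the last block is discovered.

**Lemma 3.** Let $p=p^{(b)}$. There are a fixed closed cube $U\subset\Omega$, on which no partial derivative $\partial_jp$ vanishes, and a number $n_*=CN^{\rho_b}\log N$ with the following property. On $\mathcal G$, every node $B$ of the gap tree that meets $U$ satisfies

$$\ell(B)=1\qquad\text{or}\qquad\nu(B)\le n_*\,\ell(B).$$

Our first theorem gives the lower bounds.

**Theorem 4.** Let $p=p^{(1)}$ with $d\ge2$, or $p=p^{(2)}$ with $d\ge4$ even. Each of the following holds with probability tending to one.

(a) For fixed $\theta>0$ and $\rho_b/2<\tau<1$, the output $\hat p$ of $\mathrm{DSP}(\tau)$ satisfies

$$\min\Big\{\Big|\int p\,\hat p-\frac1N\sum_{l=1}^Np(X_l)\Big|,\ D(\hat p,p)\Big\}\ \ge\ c\min\Big\{1,\frac{N^{\tau-\rho_b}}{\log N}\Big\}.$$

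(b) Simultaneously for all prunings $\Pi$,

$$\|\hat p_\Pi-p\|_1\ge N^{-\rho_b/3}(\log N)^{-C}.$$

The second theorem shows that no positive Lipschitz density has a smaller critical exponent than $p^{(1)}$.

**Theorem 5.** Let $d,m\ge2$, $\theta>0$ and $0<\tau<\rho$. For all $0<\kappa<1$ and $K>0$, there is $\gamma>0$ such that the output of $\mathrm{DSP}(\tau)$ satisfies

$$\sup_{p\in\mathcal L(\kappa,K)}\mathbb E\|\hat p-p\|_1=O(N^{-\gamma}).$$

For a suitable $\tau$ depending only on $d$, one can take

$$\gamma\ge\rho\exp\big(-C_0\sqrt{d\log d}\,\big),$$

where $C_0$ depends only on $m$ and $\kappa$.

Since $\rho=2/3$ for $d=2$ and $\rho\le4/9$ for $d\ge3$, the two theorems give the following.

**Corollary 6.** Fix $m\ge2$ and $\theta>0$.

(i) For $d=2$, the algorithm $\mathrm{DSP}(1/2)$ is $L^1$ consistent for every Lipschitz density bounded away from zero. For $p^{(1)}$, its error on rectangles is at least $cN^{-1/6}/\log N$ with probability tending to one.

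(ii) For $d\ge3$, $\mathrm{DSP}(1/2)$ is inconsistent on rectangles for $p^{(1)}$. For even $d\ge6$, the same holds for $p^{(2)}$.

(iii) Let $\gamma_d$ be the supremum of the $\gamma$ for which some rule for pruning the gap tree has worst-case $L^1$ risk $O(N^{-\gamma})$ over $\mathcal L$. Then

$$(2/3)^{d-1}e^{-C_0\sqrt{d\log d}}\le\gamma_d\le\tfrac12(2/3)^d .$$

In particular, $\gamma_d^{1/d}\to2/3$.

For comparison, a regular histogram of width $h$ has risk $O(h+(Nh^d)^{-1/2})$ on $\mathcal L$. This gives the exponent $1/(d+2)$, which exceeds $\frac12(2/3)^d$ for every $d\ge2$. For $d=10$, the two exponents are about $0.083$ and $0.0087$.

**Remark 4.1.** Sampling noise is essential to Theorem 5. Suppose that the tree for $p^{(1)}$ is grown with the exact population gaps. The proof of Lemma 7 below shows that the first coordinate to be cut has a nonzero gap at every later node, while uncut coordinates have zero gaps. No second coordinate is ever cut.

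**Remark 4.2.** The exact copula transformation, whose estimated version is used in [1, Section 5.1], leaves $p^{(2)}$ unchanged. Also, the proof of Theorem 4 only needs the chosen gap to be at least a fixed fraction of the largest one. It therefore covers the least squares criterion of density estimation trees [11] on the same candidate cuts. That criterion maximizes $Z_{jk}^2/(k(m-k))$.

**Remark 4.3.** The hypothesis printed in [1, Theorem 4] is stronger than the test used by the algorithm. It requires a cell with $n$ observations to have star discrepancy at most a constant times $\sqrt{N/n}\,D_n^*$, where $D_n^*$ is the least star discrepancy of $n$ points. This hypothesis does not imply (1) either. Cut $\Omega$ along the second coordinate into $N$ slabs with one observation each. The hypothesis holds for large $N$ because $D_1^*\ge1/2$, but $\int x_1\hat p=1/2$ whatever the data.

## 5 Conclusion

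For Lipschitz densities bounded away from zero, the critical stopping exponent of DSP is $(2/3)^{d-1}$. Lowering the threshold below this level restores consistency. No stopping rule restores the rate of an ordinary histogram, and the best worst-case exponent is $(2/3+o(1))^d$. A substantial improvement must therefore change how the cuts are chosen. We have not determined the behavior at $\tau=\rho$ or the subexponential factor in $\gamma_d$.

---

# Supplementary material

We use two classical inequalities. Let $S$ be a sum of independent centered variables bounded in absolute value by $M$, and let $v=\operatorname{Var}S$.

- **Bernstein:** $\Pr(S\ge y)\le\exp\big(-y^2/(2v+2My/3)\big)$ for $y>0$.
- **Berry–Esseen:** the distribution function of $S/\sqrt v$ differs from the standard normal one by at most an absolute constant times $M/\sqrt v$.

## A Proofs of the lemmas

**Proof of Lemma 2.** Apply Bernstein's inequality and a union bound to the at most $(N+1)^{2d}$ boxes in $\Omega$ with corners in $N^{-1}\mathbb Z^d$. For any other box $B$, the set $B\cap\Omega$ lies between two such boxes, the inner one possibly empty. Their volumes differ by $O(1/N)$. ∎

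We record two consequences. On $\mathcal G$,

$$|Z_{jk}(B)-Nz_{jk}(B)|\le C\big(\sqrt{\nu(B)\log N}+\log N\big).\tag{2}$$

Also, a node split by $\mathrm{DSP}(\tau)$ has $n(B)>t$, and each child has at least a fraction $1/m$ of its volume. Hence, on $\mathcal G$,

$$\nu(R)\ge ct\quad\text{for every cell $R$ returned by }\mathrm{DSP}(\tau).\tag{3}$$

Call a block *uncut* in a box if all sides of the box in that block equal $[0,1)$.

**Lemma 7.** Let $p=p^{(b)}$. There is a closed cube $U\subset\Omega$, on which no $\partial_jp$ vanishes, such that the following holds for every admissible box $B$ and every block $J$.

(i) If $J$ is uncut in $B$, then $z_{jk}(B)=0$ for all $j\in J$ and all $k$.

(ii) If $J$ has been cut and $B$ meets $U$, then $\max_{j\in J}|z_{j1}(B)|\ge c|B|\max_{j\in J}h_j(B)$.

**Proof.** Take $b=1$, and let $[y_0,y_2)$ be the $j$th side of $B$. Put $y_1=y_0+\frac km(y_2-y_0)$. By the product form of $p$, the gap $z_{jk}(B)$ is a positive factor of order $|B|/h_j(B)$ times

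$$H(y_1)-\big(1-\tfrac km\big)H(y_0)-\tfrac kmH(y_2).\tag{4}$$

This vanishes when the side is $[0,1)$, which proves (i).

Now let the side be a proper subinterval and take $k=1$. We claim that (4) is nonzero. Write $\omega(y)=\prod_{i=0}^m(y-i/m)$, and let $w_0,w_1,w_2$ be the nonzero rational coefficients in (4). The points $y_i$ are rational, and $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$. So if (4) vanished, we would have

$$\sum_{i=0}^2w_i\,\omega(y_i)\,y_i^e=0\qquad(e=0,1,2).$$

The Vandermonde matrix is invertible, so all three $y_i$ would be roots of $\omega$. This is impossible because $0<y_1-y_0<1/m$.

Choose a nondegenerate closed interval $I_*\subset(0,1)$ on which $H''\ne0$, and put $U=I_*^d$. No $\partial_jp$ vanishes on $U$. By the error formula for linear interpolation, (4) equals

$$-\frac{m-1}{2m^2}\,h_j(B)^2H''(y)\qquad\text{for some }y\in[y_0,y_2].$$

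Its absolute value is therefore at least $ch_j(B)^2$ for all sufficiently short sides that meet $I_*$. Only finitely many admissible sides are longer than a given positive number, and (4) is nonzero for each proper one. This proves (ii).

Now take $b=2$ and $J=\{j,j'\}$. Let $\bar x_{j'}$ be the midpoint of side $j'$ of $B$. Direct integration shows that

$$|z_{jk}(B)|\asymp|B|\,h_j(B)\,\big|\bar x_{j'}-\tfrac12\big|,$$

which proves (i). Take $U=[0,1/(4m)]^d$, on which no $\partial_jp$ vanishes. A side that has been cut has length at most $1-1/m$. If it meets $[0,1/(4m)]$, its midpoint is at most $\frac12-\frac1{4m}$. If both sides in $J$ have been cut, (ii) follows at once. If only side $j'$ has been cut, then $h_j(B)=1$ and $|z_{j1}(B)|\ge c|B|$, so (ii) holds again. ∎

**Proof of Lemma 3.** Suppose that $\ell(B)<1$, so that all $q=d/b$ blocks have been cut. Number the blocks in the order in which they are first cut on the path to $B$. Let $Q_i$ be the node at which block $i$ is first cut. Thus $Q_1=\Omega$, and every $Q_i$ meets $U$.

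Let $i<q$. The winning candidate at $Q_{i+1}$ has population gap zero, by Lemma 7(i). Let $h$ be the longest side of $Q_{i+1}$ in block $i$. Comparing the winner with the candidates in block $i$, by (2) and Lemma 7(ii), gives

$$\nu(Q_{i+1})\,h\le C\big(\sqrt{\nu(Q_{i+1})\log N}+\log N\big).$$

Block $i$ is uncut in $Q_i$, so we also have $\nu(Q_{i+1})\le\nu(Q_i)h^b$.

Put $\mu_i=\max\{1,\nu(Q_i)/\log N\}$. If $\mu_{i+1}>1$, the two inequalities give $h\le C\mu_{i+1}^{-1/2}$ and $\mu_{i+1}\le\mu_ih^b$. Hence

$$\mu_{i+1}\le C\mu_i^{2/(b+2)},$$

and this is also true if $\mu_{i+1}=1$. Iterating gives $\nu(Q_q)\le CN^{\rho_b}\log N$. The last block is uncut in $Q_q$, so $\nu(B)\le\nu(Q_q)\ell(B)$. ∎

## B Proof of Theorem 4

Let $U'$ be the cube concentric with $U$ and with one third of its side length. If a box $R\subset\Omega$ meets $U'$, then $R\cap U$ has a side of length at least $c\ell(R)$. Along that side, $p$ is monotone with slope bounded away from zero. Therefore

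$$\int_{R\cap U}|p-a|\ge c\,\ell(R)\,|R\cap U|\qquad\text{for every }a\in\mathbb R.\tag{5}$$

We work on $\mathcal G$ throughout.

### B.1 Part (a)

Put $e_N=\min\{1,N^{\tau-\rho_b}/\log N\}$. Let $B$ be a node that meets $U$, is split by the algorithm and has $\ell(B)<1$. The Lipschitz condition and Lemmas 2 and 3 give

$$t<\Delta(B)\le\nu(B)\ell(B)+C\big(\sqrt{\nu(B)\log N}+\log N\big)\le n_*\ell(B)^2+C\sqrt{n_*\log N}.$$

The last term is $o(t)$ because $\tau>\rho_b/2$. Thus $\ell(B)^2\ge ce_N$, which also holds if $\ell(B)=1$. A child $R$ of $B$ has $\ell(R)\ge\ell(B)/m$. So every cell of the output partition $\Pi$ that meets $U'$ has $\ell(R)^2\ge ce_N$.

Write $\phi_\Pi=p-p_\Pi$. Summing (5) gives

$$\|\phi_\Pi\|_2^2\ge\|\phi_\Pi\|_1^2\ge ce_N.$$

We have $\int p\,\hat p_\Pi=P_Np_\Pi$. Since $p_\Pi$ is an orthogonal projection of $p$, we also have $P\phi_\Pi=\|\phi_\Pi\|_2^2$. Hence

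$$P_Np-\int p\,\hat p_\Pi=\|\phi_\Pi\|_2^2+(P_N-P)\phi_\Pi .\tag{6}$$

Apply Bernstein's inequality to each admissible partition with $L$ cells, allowing failure probability $N^{-1}(8dm)^{-L}$. With probability at least $1-1/N$, all admissible partitions then satisfy

$$|(P_N-P)\phi_\Pi|\le C\|\phi_\Pi\|_2\sqrt{\frac{L+\log N}N}+C\,\frac{L+\log N}N\le\frac12\|\phi_\Pi\|_2^2+C\,\frac{L+\log N}N.$$

By (3), the output has $L\le CN/t$ cells. The last term is therefore $O(N^{-\tau})=o(e_N)$, and (6) is at least $ce_N$. This is the first bound.

Next, $(P_N-P)p=O_P(N^{-1/2})=o_P(e_N)$. So $\int p(p-\hat p)\ge ce_N$ with probability tending to one. Applying the fundamental theorem of calculus in each variable writes the polynomial $p$ as a mixture of indicators of boxes $[0,a)$, with a finite signed mixing measure. Hence $|\int p(p-\hat p)|\le CD(\hat p,p)$, which gives the second bound. ∎

### B.2 Part (b)

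Call a cell *large* if $\nu(R)>N^{2\rho_b/3}$, *small* if $\nu(R)\le N^{\rho_b/6}$, and *medium* otherwise. In any pruning, one of the three classes covers at least a third of $U'$. We prove the bound in each case.

**Large cells.** By Lemma 3, a large cell that meets $U'$ has $\ell(R)\ge cN^{-\rho_b/3}/\log N$. Summing (5) proves the bound.

**Small cells.** A small cell contains $O(N^{\rho_b/6})$ observations. If its height lies in $(0,3]$, then $|R|\ge1/(3N)$. Its volume is then a product of $O(\log N)$ factors from $\{1/m,\dots,(m-1)/m\}$, and so has $O(\log^mN)$ possible values.

Thus the heights of small cells that are at most $3$ lie in a fixed set of $O(N^{\rho_b/6}\log^mN)$ numbers. Since $|\partial_1p|\ge c$ on $U$, the points $x\in U$ for which $p(x)$ is within $N^{-\rho_b/3}$ of this set have measure $o(1)$. Heights above $3$ give an error of at least $1$, because $p\le2$. So $|\hat p_\Pi-p|\ge N^{-\rho_b/3}$ on a set of measure at least $|U'|/3-o(1)$.

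**Medium cells.** Call a medium box *accurate* if

$$|n(R)-NP(R)|\le\sqrt{\nu(R)}\,(\log N)^{-C_1},$$

where $C_1$ is chosen below. We show that, with probability tending to one, the accurate cells of every pruning have total volume $o(1)$.

Let $v$ be a power of two such that $[v,2v)$ meets the range of medium volumes. Put $M=\lceil(v\log^2N)^{-1}\rceil$, so that $M\ge N^{1/2}$. Consider $M$ cells of an admissible partition with volumes in $[v,2v)$.

Together they have at most $mM$ ancestors of volume greater than $1/M$, because splitting just those ancestors leaves cells of volume greater than $1/(mM)$. Each of the $M$ cells has $O(\log\log N)$ further ancestors. So the $M$ cells belong to an admissible partition with $O(M\log\log N)$ cells. The number of possible families is therefore at most $(\log N)^{C_2M}$, where $C_2$ does not depend on $C_1$.

Fix one such family of medium cells. If the sample size is Poisson with mean $N$, their counts are independent. A Poisson variable with mean $\lambda$ has point probabilities $O(\lambda^{-1/2})$. So each cell is accurate with probability at most $C(\log N)^{-C_1}$. Conditioning the sample size to equal $N$ multiplies probabilities by at most $e\sqrt N$.

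Take $C_1=C_2+1$. The probability that some family is entirely accurate is then at most $e\sqrt N(C/\log N)^M$. There are $O(\log N)$ values of $v$. Hence, with probability tending to one, the accurate cells of every pruning have total volume at most

$$\sum_v2v(M-1)=O(1/\log N).$$

Every other medium cell satisfies

$$\int_R|\hat p_\Pi-p|\ge\frac{|n(R)-NP(R)|}N\ge|R|\,N^{-\rho_b/3}(\log N)^{-C_1}.$$

Summing over these cells completes the proof. ∎

## C Proof of Theorem 5

The main task is to show that all sides of a typical cell shrink before the cell becomes too small.

**Proposition 8.** Let $0<\zeta<1$ and $0<\sigma<\rho(1-\zeta)^d$. For $x\in\Omega$, let $B_0\supset B_1\supset\cdots$ be the nodes of the gap tree that contain $x$. Let $T$ be the first index with $\nu(B_T)\le N^\sigma$. There is

$$\gamma_0\ge\frac{\sigma}{\log(e/\sigma)}\,d^{-C'/\zeta},\qquad C'=C'(m,\kappa),$$

such that, for large $N$ and uniformly in $x\in\Omega$ and $p\in\mathcal L(\kappa,K)$,

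$$\Pr\big(\ell(B_T)>N^{-\gamma_0}\big)\le N^{-\gamma_0}.$$

We prove this in Sections C.1–C.3, one coordinate at a time. Call the coordinate under study the *target*, and relabel so that it is coordinate $d$. We first show that either the target is cut often, or many cuts win with a gap at the noise level. We then show that the target is unlikely to lose so many of these comparisons.

Write

$$\nu_s=\nu(B_s),\qquad y_s=\log\nu_s,\qquad Y=\sigma\log N,\qquad \xi=\frac\zeta{m\log m},\qquad A^2=\frac{\log(6edm)}{\kappa\xi}.$$

*Step $s$* is the passage from $B_s$ to $B_{s+1}$, for $0\le s<T$. Each step decreases $y_s$ by an amount in $[1/m,\log m]$. In particular, $Y-\log m<y_T\le Y$ and $T\le m\log N$.

### C.1 Many steps cut the target or a short side

Call step $s$ *wide* if it cuts a coordinate $j\ne d$ with

$$h_j(B_s)>\frac1{\sqrt{\nu_s}\,\log N}.$$

**Claim 1.** There is $u\le T$ such that at least $\xi(u+Y)$ of the last $u$ steps are not wide.

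**Proof.** Suppose not. For $s\le T$, we have $T-s\le m(y_s-y_T)$ and $Y\le my_T$. The steps from $s$ onwards that are not wide therefore decrease $y$ by at most

$$\xi(T-s+Y)\log m\le\zeta y_s .$$

Let $q\le d-1$ be the number of coordinates that have a wide step. Order them by their last wide steps, which occur at times $s_1-1<\dots<s_q-1$. Put $s_0=0$.

The total decrease of $y$ from the wide steps of the $i$th coordinate is at most minus the logarithm of its side length in $B_{s_i}$. Since step $s_i-1$ is wide, this is at most

$$\tfrac12y_{s_i}+\lambda,\qquad\lambda=\log\log N+2\log m .$$

From time $s_i$ onwards, only the coordinates later in the order have wide steps. Hence, for $0\le i\le q$,

$$(1-\zeta)\,y_{s_i}\le S_i:=Y+d\lambda+\tfrac12\sum_{l>i}y_{s_l}.$$

It follows that

$$S_{i-1}=S_i+\tfrac12y_{s_i}\le\frac3{2(1-\zeta)}\,S_i .$$

Iterating, and using $q\le d-1$, we obtain

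$$\log N=y_0\le\frac{S_0}{1-\zeta}\le\frac{\sigma\log N+d\lambda}{\rho(1-\zeta)^d}.$$

For large $N$, this contradicts $\sigma<\rho(1-\zeta)^d$. ∎

### C.2 Few steps have large noise

Let

$$\psi_s=\mathbf 1_{B_{s+1}}-\frac{|B_{s+1}|}{|B_s|}\,\mathbf 1_{B_s}.$$

Whichever child contains $x$, the winning gap at step $s$ has absolute value $|NP_N\psi_s|$. Call the step *noisy* if $|N(P_N-P)\psi_s|>2A\sqrt{\nu_s}$.

**Claim 2.** Outside an event of probability at most $N^{-\xi\sigma/2}$, the following holds on $\mathcal G$. For every $u$ with $\xi Y\le u\le T$, fewer than $\xi u$ of the last $u$ steps are noisy.

**Proof.** We encode the path backwards from $B_T$, so that the union bound does not pay for its first $T-u$ steps.

Put $\varepsilon=(\log N)^{-2}$. For each $j$, choose $i$ with $2^{-i}\le h_j(B_T)<2^{1-i}$. Round both endpoints of that side to the lattice $x_j+\varepsilon2^{-i}\mathbb Z$. There are $O(\log N)$ choices of $i$ and, since $x\in B_T$, there are $O(\varepsilon^{-2})$ choices of endpoints. The rounded box $\tilde B_T$ thus belongs to a deterministic family of at most $(\log N)^{6d}$ boxes.

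Let $\Phi$ be the increasing coordinatewise affine map that takes $B_T$ to $\tilde B_T$. Put $\tilde B_s=\Phi(B_s)$, and define $\tilde\nu_s$ and $\tilde\psi_s$ from these boxes. The last $u$ steps of the new chain are determined by $\tilde B_T$ together with the candidate and the child used at each step. So there are at most $(\log N)^{6d}(2dm)^u$ possible chains. We keep only those with $\tilde\nu_T\ge N^\sigma/(2m)$, which include every chain that can arise.

The map $\Phi$ moves each endpoint of side $j$ of $B_s$ by at most $3\varepsilon h_j(B_s)$. Changing one endpoint at a time writes $\mathbf 1_{B_s}-\mathbf 1_{\tilde B_s}$ as a signed sum of at most $2d$ indicators of boxes, each of volume $O(\varepsilon|B_s|)$. On $\mathcal G$, therefore,

$$|N(P_N-P)(\psi_s-\tilde\psi_s)|\le C\big(\sqrt{\varepsilon\nu_s\log N}+\log N\big)=o(\sqrt{\nu_s}).$$

Also $\tilde\nu_s=(1+o(1))\nu_s$. A noisy step thus has $|N(P_N-P)\tilde\psi_s|>A\sqrt{\tilde\nu_s}$.

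Now fix one of the deterministic chains, a set $W$ of $w=\lceil\xi u\rceil$ of its steps, and a sign for each. Put

$$F=\sum_{s\in W}\pm\,\tilde\psi_s/\sqrt{\tilde\nu_s}.$$

Each $\tilde\psi_s$ has Lebesgue integral zero and is constant on the supports of the later ones. So these functions are orthogonal in $L^2(\mathbb R^d)$, and $\|\tilde\psi_s\|_2^2\le|\tilde B_s|/4$. It follows that

$$NPF^2\le\frac w{4\kappa},\qquad\|F\|_\infty=O(N^{-\sigma/2}\log N)=o(1).$$

Bernstein's inequality gives

$$\Pr\big(N(P_N-P)F\ge Aw\big)\le e^{-\kappa A^2w}\le(6edm)^{-u}.$$

There are at most $3^u$ choices of $W$ and the signs. The total probability is at most

$$(\log N)^{6d}\sum_{u\ge\xi Y}e^{-u}\le N^{-\xi\sigma/2}.\qquad∎$$

Call step $s$ *weak* if it satisfies all three of the following conditions:

- it does not cut the target;
- its winning gap is at most $3A\sqrt{\nu_s}$ in absolute value;
- $n(B_s\setminus B_{s+1})\ge\kappa\nu_s/(2m)$.

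On $\mathcal G$ the third condition holds at every step, because $NP(B_s\setminus B_{s+1})\ge\kappa\nu_s/m$ and $\nu_s>N^\sigma$. If step $s$ cuts $j\ne d$ and is not wide, the Lipschitz condition along coordinate $j$ gives

$$|NP\psi_s|\le K\nu_sh_j(B_s)\le K\sqrt{\nu_s}/\log N .$$

On $\mathcal G$, such a step is therefore weak unless it is noisy.

The number $u$ in Claim 1 necessarily satisfies $u\ge\xi Y$, so Claim 2 applies to it. Hence, with probability at least $1-N^{-1}-N^{-\xi\sigma/2}$,

$$\#\{\text{weak steps}\}+\#\{\text{steps that cut the target}\}\ge\xi Y.\tag{7}$$

### C.3 The target wins many comparisons

The same observations are used at every step, so we cannot treat the data in a selected cell as a fresh sample. We instead fix the target cuts in advance.

A *schedule* is a list of times $0\le s_1<\dots<s_r<\lfloor m\log N\rfloor$, together with a position in $\{1,\dots,m-1\}$ for each time. Its *scheduled path* is defined as follows:

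- At each listed time, it cuts the target at the listed position.
- At every other time, it takes the best candidate outside the target, with the same order for ties.
- It always keeps the child that contains $x$, and it stops when $\nu\le N^\sigma$.

Weak steps of this path are defined as above. The true path up to time $T$ coincides with the scheduled path of its own list of target cuts.

Let $\pi_0$ be the probability that a standard normal variable exceeds $6mA\kappa^{-3/2}$.

**Claim 3.** Fix a schedule and $w>0$. The probability that the true path has this schedule and at least $w$ weak steps is at most $(1-\pi_0)^w$.

**Proof.** In this proof, $B_s$ denotes the scheduled path. The schedule and $x$ determine its successive target sides $I_0=[0,1)\supset I_1\supset\dots\supset I_r$. Let $I_{r+1}$ be the first $1/m$ of $I_r$. *Run $i$* consists of the steps that do not cut the target and at which the target side is $I_i$.

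Let $\mathcal F_i$ be generated by the first $d-1$ coordinates of all observations, together with the indicators $\mathbf 1\{X_{ld}\in I_{i'}\}$ for $l\le N$ and $i'\le i$. By induction on $i$, the following are $\mathcal F_i$-measurable: the boxes of run $i$, the sets of observations in them, and the set of its weak steps. Let $w_i$ be the number of these weak steps.

Condition on $\mathcal F_i$. For the observations with $X_{ld}\in I_i$, the variables

$$\chi_l=\mathbf 1\{X_{ld}\in I_{i+1}\}$$

are independent, because $\mathcal F_i$ reveals a fixed function of each observation separately. Their means lie in $[\kappa^2/m,\,1-\kappa^2/m]$. Each therefore has variance at least $\kappa^2/(2m)$.

Let $E_i\in\mathcal F_{i+1}$ be the event that every weak step $s$ of run $i$ satisfies

$$\Big|\sum_{l:\,X_l\in B_s}\Big(\chi_l-\frac{|I_{i+1}|}{|I_i|}\Big)\Big|\le3A\sqrt{\nu_s}.\tag{8}$$

The left side is the absolute gap of a candidate in the target coordinate. If the true path has the given schedule, this candidate does not beat the winner at step $s$. So all the events $E_i$ occur.

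Reveal the $\chi_l$ from the innermost box of the run outwards. When we reach a weak step $s$, the variables in $B_{s+1}$ are known, and they determine (8) for all later steps of the run. The variables in $B_s\setminus B_{s+1}$ are still independent, and their sum has variance at least $\kappa^3\nu_s/(4m^2)$.

Condition (8) requires this sum to lie in a given interval of length $6A\sqrt{\nu_s}$. Among intervals of a given length, the centered one has the largest normal probability. By the Berry–Esseen inequality, (8) thus has conditional probability at most

$$1-2\pi_0+O(N^{-\sigma/2})\le1-\pi_0 .$$

Therefore $\Pr(E_i\mid\mathcal F_i)\le(1-\pi_0)^{w_i}$. Conditioning successively on $\mathcal F_r,\dots,\mathcal F_0$ gives

$$\mathbb E\prod_{i=0}^r\mathbf 1_{E_i}(1-\pi_0)^{-w_i}\le1 .$$

The claim follows from Markov's inequality. ∎

**Proof of Proposition 8.** Put

$$a=\frac{\pi_0\xi\sigma}4,\qquad\beta=\frac a{2\log(3m^2/a)}.$$

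Then $\beta\le\xi\sigma/2$ and $\beta\log(3m^2/\beta)\le a$. By the inequality $\sum_{i\le r}\binom ni\le(en/r)^r$, the number of schedules with at most $\beta\log N$ entries is at most

$$(3m^2/\beta)^{\beta\log N}\le N^a .$$

Suppose that (7) holds and that the target is cut at most $\beta\log N$ times. Then there are at least $\xi Y/2$ weak steps. By Claim 3, this has probability at most

$$N^a(1-\pi_0)^{\xi Y/2}\le N^{-a}.$$

If instead the target is cut more than $\beta\log N$ times, its final side has length at most $(1-1/m)^{\beta\log N}\le N^{-\beta/m}$. A union bound over the $d$ targets gives

$$\Pr\big(\ell(B_T)>N^{-\beta/m}\big)\le d\big(N^{-1}+N^{-\xi\sigma/2}+N^{-a}\big)\le N^{-\beta/m}.$$

Take $\gamma_0=\beta/m$. With constants depending only on $m$ and $\kappa$, we have $A^2=O(\zeta^{-1}\log d)$ and $\log(1/\pi_0)=O(A^2)$. This gives the stated lower bound on $\gamma_0$. ∎

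### C.4 From the diameter to the error

Given $0<\tau<\rho$, choose $\sigma$ and $\zeta$ with $\tau<\sigma<\rho(1-\zeta)^d$. Fix $x$, and let $R$ be the cell returned by $\mathrm{DSP}(\tau)$ that contains $x$. Work on $\mathcal G$. By (3) and Lemma 2,

$$|\hat p(x)-p_R|\le C\sqrt{\log N/t}=O(N^{-\tau/3}).$$

It remains to bound $|p(x)-p_R|$.

If $\nu(R)\le N^\sigma$, then $R\subset B_T$, so $|p(x)-p_R|\le K\ell(B_T)$. By Proposition 8, the right side has expectation at most $2KN^{-\gamma_0}$.

If $\nu(R)>N^\sigma$, we use the stopping condition $\Delta(R)\le t$. The indicator of any sub-box of $R$ is a signed sum of at most $2^d$ indicators of boxes that share the lower corner of $R$. By Lemma 2, every box $B\subset R$ therefore satisfies

$$\Big|\int_B(p-p_R)\Big|\le C\delta|R|,\qquad\delta=N^{\tau-\sigma}+N^{-\sigma/3}.$$

Choose such a box containing $x$, with all sides equal to $h=\delta^{1/(d+1)}$ times those of $R$. Then

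$$|p(x)-p_R|\le Kh+C\delta h^{-d}\le C\delta^{1/(d+1)}.$$

Now take expectations and integrate over $x$. Outside $\mathcal G$, use $\|\hat p-p\|_1\le2$. We obtain $\mathbb E\|\hat p-p\|_1=O(N^{-\gamma})$, uniformly over $\mathcal L(\kappa,K)$, with

$$\gamma=\min\Big\{\gamma_0,\ \frac\tau3,\ \frac{\sigma-\tau}{d+1},\ \frac\sigma{3(d+1)}\Big\}>0 .$$

For the last assertion of the theorem, take

$$\zeta=\tfrac12\sqrt{(\log d)/d},\qquad\sigma=\tfrac12\rho(1-\zeta)^d,\qquad\tau=\sigma/2 .$$

Then $(1-\zeta)^d\ge e^{-\sqrt{d\log d}}$, $d^{-C'/\zeta}=e^{-2C'\sqrt{d\log d}}$ and $\log(e/\sigma)=O(d)$. Hence $\gamma\ge\rho\,e^{-C_0\sqrt{d\log d}}$, with $C_0$ depending only on $m$ and $\kappa$. ∎
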